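# On the limits of softening bilevel problems without a modulus of continuity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carlier and Mallozzi approximate bilevel problems by two-scale Gibbs measures whose weights are computed from a modulus of continuity of the costs. We determine when this information can be dispensed with. Let the follower's cost range over a Banach space $E$ of continuous functions on a compact metric space $Y$, containing the constants and stable under cutoffs. Approximations of the bilevel value, of whatever form, which are Fréchet differentiable on $E$ and converge for all costs exist if and only if $Y$ is separable for the distance induced by $E$. Gibbs measures with cost-dependent weights then suffice. For $E=C(Y)$ the condition means that $Y$ is countable. For translation invariant spaces on a torus it means that the unit ball has a common modulus, so no differentiable scheme covers more of these spaces than the original one. Minimizing over auxiliary variables removes the obstruction in the optimistic case, but not in the pessimistic case.

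**Keywords:** bilevel optimization, Gibbs measures, Γ-convergence, smooth approximation, Ekeland's principle.

**MS Classification:** 49J45, 90C26, 46G05.

## 1 Introduction

In a bilevel problem, the leader's cost $v$ is evaluated at a minimizer of the follower's cost $u$. If there are several minimizers, the optimistic model retains the best one for the leader and the pessimistic model retains the worst. Both values are discontinuous functions of $u$. Carlier and Mallozzi [3] replace them by the mean of $v$ under a Gibbs measure with density proportional to $e^{-\lambda(u\pm\delta_\lambda v)}$. This mean depends smoothly on the costs, and they prove pointwise convergence and Γ-convergence as $\lambda\to\infty$.

Their weights $\delta_\lambda$ are built from a modulus of continuity of the costs, and they argue in [3, Section 7] that no choice of weights can be good universally. This leaves many possibilities open. The weights or the reference measure could adjust themselves smoothly to $u$, or a different formula could be used altogether. There are reasons to expect that something of this kind should work. With a single level, the smooth functions $-\lambda^{-1}\log\int e^{-\lambda u}\,d\nu$ converge to $\min u$ for every continuous $u$, provided $\nu$ has full support. With two levels, the Lipschitz functions $(\min(u+\delta v)-\min u)/\delta$ converge to the optimistic value as $\delta\to0^+$, again for every continuous $u$.

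We show that, on an uncountable strategy set, no differentiable formula converges to the bilevel value for all continuous costs, however ties are broken. More generally, we characterize the spaces of costs, stable under cutoffs, for which such a formula exists. Whenever one exists, a two-scale Gibbs measure provides one. We also find the best regularity in the leader's variable for formulas which use only the costs at the leader's current strategy and converge for all continuous costs. It is $C^\infty$ if the follower has countably many strategies. Otherwise it is $C^1$, and no modulus of continuity can be prescribed for the derivative.

Entropic smoothing of the follower's optimal value is studied in [1, 11], and a Gibbs relaxation under a local Polyak–Łojasiewicz condition in [12]. The hardness results of [2] describe which value functions can occur, and do not concern their approximation. The results closest to ours come from Banach space theory. Kurzweil [9] and Leach and Whitfield [10] found obstructions to *uniform* approximation by differentiable functions, see also [4, 6]. Tang [14] related such approximation of a convex function to the separability of the range of its subdifferential. These results do not exclude *pointwise* approximation, as the Laplace formula above shows.

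Our main step turns a uniform obstruction for the minimum into a pointwise obstruction for the bilevel value. We dig two wells in turn, as in the construction of divergent Gibbs measures by van Enter and Ruszel [15]. Here, however, the wells must go unnoticed by arbitrary differentiable functions, and the construction must converge in an arbitrary cost space.

Section 2 fixes the notation. Section 3 contains the construction of the wells, and section 4 that of cost-dependent weights. The characterization is proved in section 5. Section 6 gives two further results for pessimistic problems, and section 7 is devoted to examples.

## 2 Setting

The follower's strategy set $(Y,d)$ is a compact metric space with at least two points, and $B_r(y)$ denotes a closed ball. For $u,v\in C(Y)$ we set
$$V_*(u,v):=\min_{\operatorname{argmin}u}v,\qquad V^*(u,v):=\max_{\operatorname{argmin}u}v .$$
A *problem* consists of a compact metric space $X$ and costs $\varphi,\psi\in C(X\times Y)$, for the leader and the follower respectively. We write $\varphi_x:=\varphi(x,\cdot)$, $\psi_x:=\psi(x,\cdot)$ and
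$$\varphi_*(x):=V_*(\psi_x,\varphi_x),\qquad \varphi^*(x):=V^*(\psi_x,\varphi_x).$$

Fix a Borel probability measure $\nu$ on $Y$ with full support. For $\lambda\ge1$ and weights $\delta_\lambda:C(Y)\to(0,\infty)$, define
$$I_\lambda(u,v):=\frac{\int_Y v\,e^{-\lambda(u+\delta_\lambda(u)v)}\,d\nu}{\int_Y e^{-\lambda(u+\delta_\lambda(u)v)}\,d\nu},\qquad I^+_\lambda(u,v):=-I_\lambda(u,-v). \tag{2.1}$$
The weights are *fixed* if they do not depend on $u$, as in [3]. Put $\varphi_\lambda(x):=I_\lambda(\psi_x,\varphi_x)$ and $\varphi^+_\lambda(x):=I^+_\lambda(\psi_x,\varphi_x)$. The conclusions of [3, Theorems 5.1 and 6.1] are the following.

**(O)** $\varphi_\lambda$ converges pointwise and Γ-converges to $\varphi_*$.

**(P)** $\varphi_\lambda^+$ converges pointwise to $\varphi^*$ and Γ-converges to the lower semicontinuous (lsc) envelope of $\varphi^*$.

Here $f_\lambda$ Γ-converges to $f$ if, at each $x$, every family $x_\lambda\to x$ satisfies $\liminf f_\lambda(x_\lambda)\ge f(x)$ and some such family satisfies $f_\lambda(x_\lambda)\to f(x)$.

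We describe what is known in advance about the follower by a function space.

**Definition 2.1.** *A cost space is a Banach space $(E,\|\cdot\|)$ of continuous functions on $Y$ which contains the constants, satisfies $\|\cdot\|_\infty\le\|\cdot\|$, and has cutoffs. The last condition means that for every $y\in Y$ and $r>0$ there is a continuous $\chi:Y\to[0,1]$, equal to $1$ near $y$ and supported in $B_r(y)$, such that $\chi E\subset E$. An $E$-problem is a problem for which $x\mapsto\psi_x$ is continuous from $X$ to $E$.*

From now on, $E$ is a cost space. Cutoffs belong to $E$, and multiplication by a cutoff is bounded on $E$ by the closed graph theorem. Since $E$ contains the unital algebra generated by the cutoffs, it is dense in $C(Y)$ by the Stone–Weierstrass theorem.

Our results are stated in terms of the distance
$$\rho(y,z):=\sup\{u(y)-u(z)\;:\;u\in E,\ \|u\|\le1\}. \tag{2.2}$$
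It is lsc on $Y\times Y$, so closed $\rho$-balls are closed in $Y$. Testing with cutoffs shows that its topology is finer than that of $d$. Hence $(Y,\rho)$ is compact if and only if the two topologies coincide, that is, if and only if the unit ball of $E$ has a common modulus of continuity. Topological terms on $Y$ refer to $d$ unless $\rho$ is mentioned.

For the space of Lipschitz functions, with norm $\max(\|u\|_\infty,\operatorname{Lip}u)$, we have $\rho\le d$. For $E=C(Y)$ we have $\rho=2$ off the diagonal, so $(Y,\rho)$ is separable exactly when $Y$ is countable.

We shall prove that convergent differentiable approximations exist exactly when $(Y,\rho)$ is separable (Theorem 5.2). Fixed weights can give (P) for all $E$-problems exactly when $(Y,\rho)$ is compact (Theorem 6.3).

## 3 On regular functions of the follower's cost

### 3.1 Two sources of regularity

The negative results need slightly less than differentiability. We call $G:E\to\mathbb R$ *regular* if, at every $u\in E$, as $\|h\|\to0$,
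$$G(u+h)-G(u)=O(\|h\|),\qquad G(u+h)+G(u-h)-2G(u)=o(\|h\|). \tag{3.1}$$
No uniformity in $u$ is required. Regular functions are continuous. They are stable under finite sums, squares, and composition with continuous affine maps of $E$.

A function which is Fréchet differentiable on $E$ is regular. This includes the restriction to $E$ of any Fréchet differentiable function on $C(Y)$.

Regularity also follows from smoothness in a single real variable of the leader. Let $\varpi:[0,1]\to[0,\infty)$ be nondecreasing with $\varpi(0^+)=0$. We denote by $C^{1,\varpi}$ the set of $f\in C^1([0,1])$ such that $|f'(s)-f'(t)|\le C\varpi(|s-t|)$ for some constant $C$. The next proof uses a standard construction of curves, see [8, Section 12].

**Lemma 3.1.** *If $G\circ\gamma\in C^{1,\varpi}$ for every $\gamma\in C^\infty([0,1];E)$, then $G$ is regular.*

*Proof.* Take smooth functions $\theta_n$ with disjoint supports in $(0,1)$, with $\theta_n=1$ on an interval $[x_n-l_n,x_n+l_n]$, $l_n>0$. Choose $a_n>0$ so that $x\mapsto a_n(x-x_n)\theta_n(x)$ has $C^n$ norm at most $2^{-n}$.

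Suppose that (3.1) fails at $u$. We can then choose $h_n\ne0$ such that $t_n:=\|h_n\|/a_n$ satisfies $t_n\le l_n$ and $\varpi(t_n)\le a_n/n$, and such that either
$$|G(u+h_n)-G(u)|\ge nt_n\quad\text{for all }n,$$
or, for some $\varepsilon>0$,
$$|G(u+h_n)+G(u-h_n)-2G(u)|\ge\varepsilon a_nt_n\quad\text{for all }n.$$
The curve
$$\gamma(x):=u+\sum_n a_n(x-x_n)\theta_n(x)\frac{h_n}{\|h_n\|}$$
is $C^\infty$, with $\gamma(x_n)=u$ and $\gamma(x_n\pm t_n)=u\pm h_n$. The first alternative is impossible because $G\circ\gamma$ is Lipschitz. The second gives $\varepsilon a_nt_n\le2Ct_n\varpi(t_n)\le 2Ct_na_n/n$, which is false for large $n$. □

### 3.2 Wells which go unnoticed

Given $c>0$, we call a nonempty set $K\subset Y$ *$c$-rough* if each of its nonempty relatively open subsets has $\rho$-diameter larger than $c$. These subsets are then $c$-rough as well. The following fact is classical in the theory of fragmentability [13].

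**Lemma 3.2.** *If $(Y,\rho)$ is not separable, then $Y$ contains a $c$-rough set for some $c>0$.*

*Proof.* There are $c>0$ and an uncountable set $D$ whose points are at mutual $\rho$-distance larger than $c$. Let $K$ consist of the points of $D$ all of whose neighbourhoods contain uncountably many points of $D$. Since $Y$ has a countable base, $D\setminus K$ is countable. Thus $K$ is nonempty, and every open set meeting $K$ contains at least two of its points. □

On a rough set, one can lower the follower's cost to a prescribed level while barely changing finitely many regular functions. The argument adapts the one used for rough norms in [10]. What matters for us is the last estimate in (3.2), which will telescope.

**Lemma 3.3.** *Let $K$ be $c$-rough, let $\chi$ be a cutoff equal to $1$ on $K$, and let $A$ be its support. Let $u\in E$, $\ell<\min_Au$, $\varepsilon>0$, and let $G_0,\dots,G_n$ be regular. Then there is $h\in E$ such that $w:=u+\chi h$ satisfies*
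$$\min_Aw=\ell,\qquad \max_{j\le n}|G_j(w)-G_j(u)|\le\varepsilon,\qquad \|h\|\le\frac4c\Big(\inf_Ku-\inf_Kw\Big). \tag{3.2}$$

*Proof.* Set
$$G(h):=\sum_{j\le n}\big(G_j(u+\chi h)-G_j(u)\big)^2,\qquad m(h):=\inf_K(u+h).$$
The function $G$ is regular, nonnegative and zero at $0$, and $m$ is $1$-Lipschitz. The set
$$\mathcal C:=\{h\in E:\min_A(u+\chi h)\ge\ell\}$$
is closed and contains $0$, and $m\ge\ell$ on $\mathcal C$.

Choose $\eta>0$ with $\eta(m(0)-\ell)\le\varepsilon^2$. The function $\Psi:=G+\eta m$ is continuous and bounded below on the complete metric space $\mathcal C$. Ekeland's principle [5] therefore gives $h\in\mathcal C$ such that
$$\Psi(h)+\frac{\eta c}4\|h\|\le\Psi(0),\qquad \Psi(h')\ge\Psi(h)-\frac{\eta c}4\|h'-h\|\quad\forall h'\in\mathcal C. \tag{3.3}$$
The first inequality yields
$$G(h)+\frac{\eta c}4\|h\|\le\eta\big(m(0)-m(h)\big)\le\varepsilon^2,$$
which proves the last two assertions in (3.2).

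Suppose that $\min_Aw>\ell$, so that $h$ is an interior point of $\mathcal C$. For $t>0$, the set
$$\{y\in K:(u+h)(y)<m(h)+t^2\}$$
is nonempty and relatively open in $K$. It thus contains points $y,z$ for which some $e\in E$ with $\|e\|\le1$ satisfies $e(z)-e(y)>c$. Evaluating $u+h+te$ at $y$ and $u+h-te$ at $z$, we obtain
$$m(h+te)+m(h-te)-2m(h)\le2t^2-ct .$$
Although $e$ depends on $t$, the corresponding second difference of $G$ is $o(t)$ by (3.1). For small $t$ we have $h\pm te\in\mathcal C$, and (3.3) gives
$$-\frac{\eta c}2t\le\Psi(h+te)+\Psi(h-te)-2\Psi(h)\le-\eta ct+o(t).$$
This is a contradiction. □

We now apply this lemma alternately in two regions. At each stage, the function to be kept almost constant may be chosen after seeing the current cost.

**Proposition 3.4.** *Assume that $(Y,\rho)$ is not separable. There are disjoint nonempty compact sets $A_0,A_1\subset Y$ with the following property. Put*
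$$\mathcal U_i:=\{w\in E:\operatorname{argmin}w\subset A_i\},$$
*and suppose that a regular function $G_{n,w}$ is given for each $n\ge0$ and $w\in\mathcal U_0\cup\mathcal U_1$. Then there are $u_n\in\mathcal U_{n\bmod 2}$ and $u\in E$ such that $\operatorname{argmin}u$ meets both $A_0$ and $A_1$, and*
$$|G_{n,u_n}(u)-G_{n,u_n}(u_n)|\le2^{1-n}\qquad\forall n\ge0. \tag{3.4}$$

*Proof.* Let $K$ be $c$-rough. Take cutoffs $\chi_0,\chi_1$ at two distinct points of $K$, with disjoint supports $A_0,A_1$. The sets $K_i:=K\cap\operatorname{int}\{\chi_i=1\}$ are $c$-rough.

Set $\ell_n:=2^{-n}-2$ for $n\ge-1$. We construct $u_n\in E$, vanishing outside $A_0\cup A_1$, such that
$$\min_{A_i}u_n=\ell_n,\qquad\min_{A_{1-i}}u_n=\ell_{n-1},\qquad\text{where } i=n\bmod2. \tag{3.5}$$
These conditions imply $u_n\in\mathcal U_i$. They hold for $u_0:=-\chi_0$.

Given $u_0,\dots,u_n$, put $j:=(n+1)\bmod2$. Apply Lemma 3.3 to $K_j$, $\chi_j$ and $u_n$, with the level $\ell_{n+1}$, the tolerance $2^{-n}$ and the functions $G_{k,u_k}$, $k\le n$. This gives $u_{n+1}=u_n+\chi_jh_n$, which satisfies (3.5) at rank $n+1$, and
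$$|G_{k,u_k}(u_{n+1})-G_{k,u_k}(u_n)|\le2^{-n}\qquad\forall k\le n. \tag{3.6}$$

Let $s_n:=\inf_{K_0}u_n+\inf_{K_1}u_n$. Since $u_{n+1}=u_n$ on $K_{1-j}$, estimate (3.2) gives
$$\|h_n\|\le\frac4c(s_n-s_{n+1}).$$
As $s_n\ge-4$, the series $\sum\|h_n\|$ converges. Multiplication by $\chi_0$ and $\chi_1$ is bounded, so $u_n$ converges in $E$ to some $u$.

This limit vanishes outside $A_0\cup A_1$ and has minimum $-2$ on each $A_i$, so both sets contain minimizers. Finally, (3.4) follows by summing (3.6) and using the continuity of $G_{k,u_k}$. □

## 4 Choosing the weights from the data

We turn to the positive results. Since $\inf_y\nu(B_r(y))>0$ for each $r>0$, we can fix radii $r_\lambda\to0^+$ such that $\nu(B_{r_\lambda}(y))\ge e^{-\sqrt\lambda}$ for all $y$. Put
$$\Delta_\lambda:=\{(y,z)\in Y^2:d(y,z)\le r_\lambda\},\qquad p_\lambda(u):=\max_{(y,z)\in\Delta_\lambda}\big(u(y)-u(z)\big).$$
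We first restate the convergence results of [3] for weights which vary with the cost.

**Lemma 4.1.** *A problem satisfies (O) and (P) as soon as*
$$\sup_{x\in X}\delta_\lambda(\psi_x)\to0\qquad\text{and}\qquad\sup_{x\in X}\frac{p_\lambda(\psi_x)+\lambda^{-1/2}}{\delta_\lambda(\psi_x)}\to0. \tag{4.1}$$

*Proof.* Write $\delta=\delta_\lambda(\psi_x)$ and $w=\psi_x+\delta\varphi_x$, and let $\mu_{\lambda,x}$ be the probability measure proportional to $e^{-\lambda w}\nu$. We apply Jensen's inequality to $\int e^{\lambda w}d\mu_{\lambda,x}$, and then restrict the resulting integral to $B_{r_\lambda}(a)$. For every $a\in Y$, this gives
$$\int w\,d\mu_{\lambda,x}\le-\frac1\lambda\log\int e^{-\lambda w}d\nu\le w(a)+p_\lambda(\psi_x)+\delta p_\lambda(\varphi_x)+\lambda^{-1/2}. \tag{4.2}$$
Take $a\in\operatorname{argmin}\psi_x$ with $\varphi_x(a)=\varphi_*(x)$. By (4.1) and the uniform continuity of $\varphi$,
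$$\int(\psi_x-\min\psi_x)\,d\mu_{\lambda,x}+\delta\varphi_\lambda(x)\le\delta\big(\varphi_*(x)+\varepsilon_\lambda\big),$$
where $\varepsilon_\lambda\to0$ does not depend on $x$.

It follows that $\varphi_\lambda\le\varphi_*+\varepsilon_\lambda$, and that the integral on the left tends to $0$ uniformly in $x$. If $x_\lambda\to x$, every weak star cluster point of $\mu_{\lambda,x_\lambda}$ is therefore supported by $\operatorname{argmin}\psi_x$. Hence $\liminf\varphi_\lambda(x_\lambda)\ge\varphi_*(x)$, and (O) follows.

Applying this to $-\varphi$, we find that $\varphi^+_\lambda\to\varphi^*$ pointwise and that $\varphi^+_\lambda\ge\varphi^*-o(1)$ uniformly. The second fact gives the Γ-liminf inequality in (P). For a recovery family, take $x^k\to x$ such that $\varphi^*(x^k)$ tends to the lsc envelope at $x$, and let $k$ grow slowly enough with $\lambda$. □

It remains to smooth $p_\lambda$. We use two devices from renorming theory: a locally uniformly convex penalty on the dual side [4, 14], and a locally finite sum in the countable case [7]. A *$C^k$ family* means a $C^k$ map from an open subset of a Euclidean space to $C(Y)$.

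**Lemma 4.2.** *Assume that $(Y,\rho)$ is separable. There is a continuous $q_\lambda:C(Y)\to\mathbb R$ with $p_\lambda\le q_\lambda\le p_\lambda+1/\lambda$, whose restriction to $E$ is $C^1$ and whose composition with every $C^1$ family is $C^1$. If $Y$ is countable, $q_\lambda$ can be taken $C^\infty$ on $C(Y)$.*

*Proof.* For a signed measure $\sigma$ on $Y$, let
$$N(\sigma):=\sup\Big\{\int h\,d\sigma:h\in E,\ \|h\|\le1\Big\}.$$
This is a norm, because $E$ is dense in $C(Y)$. It is weak star lsc and bounded by the total variation norm.

The probability measures form a separable set for $N$. Indeed, let $(y_j)$ be $\rho$-dense and let $\varepsilon>0$. The closed $\rho$-balls of radius $\varepsilon$ centered at the $y_j$ yield a countable Borel partition of $Y$. Moving the mass of each piece to the corresponding center changes a probability measure by at most $\varepsilon$ in $N$. The measures carried by the $y_j$ are separable even in total variation.

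Let $M$ be the set of differences between the first and second marginals of probability measures on $\Delta_\lambda$. It is convex, weak star compact and $N$-separable, and $p_\lambda(u)=\max_{\sigma\in M}\int u\,d\sigma$. Take an $N$-dense sequence $(\sigma_k)_{k\ge1}$ in $M$, and define
$$L_u(\sigma):=\int u\,d\sigma-\frac1{16\lambda}\sum_{k\ge1}2^{-k}N(\sigma-\sigma_k)^2,\qquad q_\lambda(u):=\frac1\lambda+\max_ML_u .$$
The maximum is attained by weak star upper semicontinuity. The function $q_\lambda$ is $2$-Lipschitz on $C(Y)$, and the required bounds hold because $N(\sigma-\sigma_k)\le4$.

Let $u_n\to u$ uniformly, and let $\tau_n$ and $\tau$ maximize $L_{u_n}$ and $L_u$. Then $L_u(\tau_n)\ge L_u(\tau)-4\|u_n-u\|_\infty$. On the other hand, the convexity of $N$ gives
$$L_u(\tau)\ge L_u\Big(\frac{\tau+\tau_n}2\Big)\ge\frac{L_u(\tau)+L_u(\tau_n)}2+\frac1{64\lambda}\sum_k2^{-k}\big(N(\tau_n-\sigma_k)-N(\tau-\sigma_k)\big)^2 .$$
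Thus $N(\tau_n-\sigma_k)\to N(\tau-\sigma_k)$ for each $k$, and so $\limsup N(\tau_n-\tau)\le2N(\tau-\sigma_k)$. By density, $N(\tau_n-\tau)\to0$.

The maximizer $\tau_u$ is therefore unique and depends continuously on $u$ for $N$. Since $M$ is bounded in total variation and $E$ is dense, $(u,h)\mapsto\int h\,d\tau_u$ is continuous on $C(Y)^2$. By the definition of $q_\lambda$,
$$\int h\,d\tau_u\le q_\lambda(u+h)-q_\lambda(u)\le\int h\,d\tau_{u+h}.$$
Hence $q_\lambda$ is $C^1$ on $E$, with derivative $\tau_u$. The same inequalities show that, for a $C^1$ family $\psi_x$, the function $q_\lambda(\psi_x)$ has the continuous partial derivatives $\int\partial_{x_i}\psi_x\,d\tau_{\psi_x}$.

Now let $Y$ be countable. Enumerate $\Delta_\lambda$ as $(y_k,z_k)_{k\ge1}$, with repetitions if necessary, and set $\varepsilon_k:=2^{-k}/\lambda$. Let $\beta(t):=e^{-1/t}$ for $t>0$ and $\beta(t):=0$ otherwise. On the open set $\{(u,s):s>p_\lambda(u)\}$, the sum
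$$H(u,s):=\sum_{k\ge1}\beta\Big(2+\frac{u(y_k)-u(z_k)-s}{\varepsilon_k}\Big)$$
is locally finite, hence $C^\infty$.

If $(y_k,z_k)$ realizes $p_\lambda(u)$, then $H(u,p_\lambda(u)+\varepsilon_k)\ge\beta(1)$. Moreover $H(u,s)=0$ for $s\ge p_\lambda(u)+1/\lambda$, and $\partial_sH<0$ wherever $H>0$. The equation $H(u,s)=\beta(1)$ thus has a unique solution $s=q_\lambda(u)$, which satisfies the required bounds. It is $C^\infty$ by the implicit function theorem. □

**Proposition 4.3.** *Assume that $(Y,\rho)$ is separable and take*
$$\delta_\lambda(u):=\big(q_\lambda(u)+\lambda^{-1/2}\big)^{1/2}. \tag{4.3}$$
*Then every problem satisfies (O) and (P). The functions $I_\lambda$ and $I^+_\lambda$ are $C^1$ on $E\times C(Y)$, and they map pairs of $C^1$ families to $C^1$ functions. If $Y$ is countable, they can be taken $C^\infty$ on $C(Y)^2$.*

*If $(Y,\rho)$ is compact, there are fixed weights for which every $E$-problem satisfies (O) and (P).*

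*Proof.* For any problem, $\sup_xp_\lambda(\psi_x)\to0$ by uniform continuity. With (4.3), the quotient in (4.1) is at most $\delta_\lambda(\psi_x)$, so Lemma 4.1 applies. The regularity follows from Lemma 4.2 and the chain rule, since the map
$$(w,v)\mapsto\frac{\int ve^{-\lambda w}d\nu}{\int e^{-\lambda w}d\nu}$$
is $C^\infty$ on $C(Y)^2$.

If $(Y,\rho)$ is compact, then $\omega_\lambda:=\max_{\Delta_\lambda}\rho$ tends to $0$, and $p_\lambda(u)\le\omega_\lambda\|u\|$ on $E$. The fixed weights $(\omega_\lambda+\lambda^{-1/2})^{1/2}$ then satisfy (4.1) for every $E$-problem. □

## 5 Convergence to the bilevel value

Without separability, a regular approximation which is correct whenever the optimistic and pessimistic values agree must sometimes oscillate between them.

**Proposition 5.1.** *Assume that $(Y,\rho)$ is not separable. There is a Lipschitz function $v:Y\to[0,1]$ with the following property. Let $F_\lambda:E\to\mathbb R$ be regular functions such that $F_\lambda(w)\to V_*(w,v)$ whenever $V_*(w,v)=V^*(w,v)$. Then some $u\in E$ satisfies*
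$$\liminf_{\lambda\to\infty}F_\lambda(u)\le V_*(u,v)=0,\qquad\limsup_{\lambda\to\infty}F_\lambda(u)\ge V^*(u,v)=1.$$

*Proof.* Take $A_0,A_1$ from Proposition 3.4 and set
$$v:=\frac{d(\cdot,A_0)}{d(\cdot,A_0)+d(\cdot,A_1)}. \tag{5.1}$$
For $w\in\mathcal U_i$, both values equal $i$. We can thus choose $\lambda(n,w)\ge n+1$ such that $G_{n,w}:=F_{\lambda(n,w)}$ satisfies $|G_{n,w}(w)-i|\le2^{-n}$.

Let $u_n$ and $u$ be given by Proposition 3.4, and put $\lambda_n:=\lambda(n,u_n)$. Since $\operatorname{argmin}u$ meets $A_0$ and $A_1$, we have $V_*(u,v)=0$ and $V^*(u,v)=1$. By (3.4),
$$|F_{\lambda_n}(u)-(n\bmod2)|\le3\cdot2^{-n},$$
which proves the claim. □

We can now state our main result.

**Theorem 5.2.** *For a cost space $E$, the following are equivalent.*

*(a) The metric space $(Y,\rho)$ is separable.*

*(b) There are weights $\delta_\lambda(u)$, of class $C^1$ on $E$, for which the two-scale Gibbs approximations (2.1) satisfy (O) and (P) for every $E$-problem.*

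*(c) For every $v\in C(Y)$ there are Fréchet differentiable functions $F_\lambda:E\to\mathbb R$ such that, for every $u\in E$, the limit of $F_\lambda(u)$ exists and lies in $[V_*(u,v),V^*(u,v)]$.*

*One may replace "Fréchet differentiable" by "regular" in (c).*

*Proof.* Proposition 4.3 shows that (a) implies (b). If (b) holds, we obtain (c) by taking $F_\lambda=I_\lambda(\cdot,v)$ and reducing $X$ to a point. If (a) fails, Proposition 5.1 rules out (c), even for regular functions. □

In (c), the limit may be the optimistic value, the pessimistic value or any compromise between them. The functions $F_\lambda$ need not be integrals, and no bound is imposed on their derivatives.

In terms of the leader's variable, we obtain the following dichotomy. Call a family $F_\lambda:C(Y)^2\to\mathbb R$ *universal* if, for all continuous $u$ and $v$, $F_\lambda(u,v)$ converges to a point of $[V_*(u,v),V^*(u,v)]$.

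**Corollary 5.3.** *(i) For every $Y$, there are weights for which all problems satisfy (O) and (P), and for which $\varphi_\lambda$ and $\varphi_\lambda^+$ are $C^1$ whenever $\varphi_x$ and $\psi_x$ are $C^1$ families. If $Y$ is countable, the same holds with $C^\infty$ in place of $C^1$.*

*(ii) Let $Y$ be uncountable, let $F_\lambda$ be universal, and let $\varpi$ be as in section 3.1. Then there are $\lambda$, a Lipschitz function $v$ and a $C^\infty$ curve $x\in[0,1]\mapsto\psi_x\in C(Y)$ such that $x\mapsto F_\lambda(\psi_x,v)$ does not belong to $C^{1,\varpi}$.*

*Proof.* For (i), apply Proposition 4.3 with the space of Lipschitz functions as $E$. For (ii), take $E=C(Y)$ and $v$ from Proposition 5.1. Some $F_\lambda(\cdot,v)$ is not regular, and Lemma 3.1 provides the curve. □

*Remark 5.4.* With $\varpi(t)=1/\log(e/t)$, the function in (ii) belongs to no class $C^{1,\alpha}$, $\alpha>0$. The statement concerns formulas which, like (2.1), use only the costs at the current $x$. For a single given problem, one can still compute a modulus valid for all $x$ and apply [3].

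## 6 The pessimistic case

A reformulation of a bilevel problem may keep the follower's variable or introduce new ones. Its optimal value is then an infimum of smooth functions of the cost and need not be differentiable, so Theorem 5.2 does not apply. For optimistic problems this is a real way out (Example 7.3). For pessimistic problems it is not.

**Theorem 6.1.** *For a cost space $E$, the conditions of Theorem 5.2 are equivalent to the following one.*

*(d) For every $v\in C(Y)$ there are nonempty sets $Z_\lambda$ and functions $J_\lambda:E\times Z_\lambda\to\mathbb R$, regular in the first variable, such that*
$$\lim_{\lambda\to\infty}\ \inf_{z\in Z_\lambda}J_\lambda(u,z)=V^*(u,v)\qquad\forall u\in E.$$

*Proof.* Condition (b) gives (d), with $Z_\lambda$ a point and $J_\lambda=I_\lambda^+(\cdot,v)$.

Conversely, suppose that (d) holds and that $(Y,\rho)$ is not separable. Take $A_0,A_1$ from Proposition 3.4 and $v$ as in (5.1). For $w\in\mathcal U_0$ we have $V^*(w,v)=0$. There are thus $\lambda=\lambda(n,w)\ge n+1$ and $z\in Z_\lambda$ such that $G_{n,w}:=J_\lambda(\cdot,z)$ satisfies $G_{n,w}(w)\le2^{-n}$. For $w\in\mathcal U_1$, take $G_{n,w}:=0$.

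Let $u_n$ and $u$ be given by Proposition 3.4. For even $n$ and $\lambda_n:=\lambda(n,u_n)$, we get
$$\inf_zJ_{\lambda_n}(u,z)\le G_{n,u_n}(u)\le3\cdot2^{-n}.$$
This contradicts (d), since $V^*(u,v)=1$. □

*Remark 6.2.* Theorem 6.1 also covers schemes which claim only Γ-convergence, even if they use the costs at all points of $X$. Fix any $X$ and consider costs $\psi_x=u$ and $\varphi_x=v$ independent of $x$. On a compact space, Γ-convergence implies convergence of the infima. So a scheme which Γ-converges to the pessimistic value for all such costs, and whose value at each $x$ is regular in $u$, satisfies (d) with $Z_\lambda=X$.

We next return to fixed weights and prove a converse to [3, Theorem 6.1].

**Theorem 6.3.** *Let $E$ be a cost space. There are fixed weights for which every $E$-problem satisfies (P) if and only if $(Y,\rho)$ is compact, that is, if and only if the unit ball of $E$ has a common modulus of continuity. This holds for every reference measure $\nu$ with full support.*

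*Proof.* Sufficiency is part of Proposition 4.3. Conversely, suppose that such weights exist. The functions $I_\lambda^+(\cdot,v)$ are then $C^\infty$ on $C(Y)$, so $(Y,\rho)$ is separable by Theorem 5.2.

Assume that the unit ball of $E$ is not equicontinuous. It then contains a sequence $g_k$ with $\|g_j-g_k\|_\infty\ge c>0$ for $j\ne k$. These functions are uniformly bounded and $1$-Lipschitz for $\rho$. By a diagonal argument on a countable $\rho$-dense set, we may assume that they converge pointwise.

With suitable signs, the functions $h_k:=\pm(g_k-g_{k+1})/c$ are bounded in $E$, tend to $0$ pointwise, and satisfy $h_k(y_k)\le-1$ at some point $y_k$. After a further extraction, $y_k$ converges to some $b\in Y$.

Let $v$ be a cutoff at $b$ which vanishes somewhere, and let $\chi$ be a cutoff at $b$ supported in $\{v=1\}$. For each $n\ge1$ we have $V^*(v/n,v)=0$. We can therefore choose $\lambda_n$ strictly increasing to $\infty$ with $I^+_{\lambda_n}(v/n,v)<1/2$. By dominated convergence, for $k=k(n)$ large enough, the function
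$$w_n:=\frac{v+2\chi h_k}n$$
satisfies $I^+_{\lambda_n}(w_n,v)<1/2$. We also take $k$ so large that $\chi(y_k)=1$. Then $w_n(y_k)<0$, while $w_n\ge0$ outside the support of $\chi$. Hence $V^*(w_n,v)=1$.

Now take $X:=\{0\}\cup\{1/n:n\ge1\}$, with $\varphi_x:=v$, $\psi_0:=0$ and $\psi_{1/n}:=w_n$. This is an $E$-problem, because $\|w_n\|=O(1/n)$. We have $\varphi^*\equiv1$, but $\varphi^+_{\lambda_n}(1/n)<1/2$. The Γ-liminf inequality thus fails at $0$, a contradiction. □

## 7 Examples and remarks

### 7.1 A case where fixed weights cannot be improved upon

**Example 7.1.** Let $Y=\mathbb T^n$, and let $E$ be a cost space on which translations act isometrically. Then $(Y,\rho)$ is separable only if it is compact.

Indeed, if it is separable, countably many closed $\rho$-balls of radius $\varepsilon$ cover $Y$. By Baire's theorem, one of them contains a $d$-ball. By translation invariance, all $d$-balls of the same radius have $\rho$-diameter at most $2\varepsilon$. The unit ball of $E$ is thus equicontinuous.

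For these spaces there are only two possibilities. Either fixed weights give (O) and (P) for all $E$-problems, or conditions (c) and (d) both fail.

The first possibility holds for Hölder spaces and for the Sobolev spaces $W^{k,p}(\mathbb T^n)$ with $kp>n$. The second holds for $W^{n,1}(\mathbb T^n)$, which embeds in $C(\mathbb T^n)$ but in which shrinking bumps of height one stay bounded. It also holds for absolutely convergent Fourier series, where the functions $\cos(2\pi ky_1)$ stay bounded. In particular, on the circle, knowing that $u'\in L^p$ for a given $p>1$ is enough for the scheme of [3]. Knowing only that $u'\in L^1$ is not enough for any differentiable scheme.

### 7.2 A case where the weights must depend on the cost

**Example 7.2.** Let $Y$ be the unit ball of the dual $B^*$ of a separable infinite-dimensional Banach space $B$, with the weak star topology. Let $E$ consist of the continuous functions on $Y$ which are Lipschitz for the norm of $B^*$, with $\|u\|:=\max(\|u\|_\infty,\operatorname{Lip}u)$.

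Lipschitz functions of finitely many coordinates provide cutoffs. Testing with unit vectors of $B$ shows that $\rho(y,z)=\|y-z\|_{B^*}$. By Theorem 6.3, no fixed weights give (P) for all $E$-problems. By Theorem 5.2, weights of class $C^1$ on $E$ do so exactly when $B^*$ is separable. This covers controls in the unit ball of $L^p(0,1)$ for $1<p<\infty$. For the unit ball of $L^\infty(0,1)$, or of the measures on $[0,1]$, conditions (c) and (d) fail.

### 7.3 A case where an auxiliary variable helps

**Example 7.3.** Theorem 6.1 has no optimistic counterpart. We use the entropic smoothing of the follower's optimal value from [11] and the function $\beta$ from the proof of Lemma 4.2. Set
$$m_\lambda(u):=-\frac1\lambda\log\int_Ye^{-\lambda u}d\nu,\qquad J_\lambda(u,y):=v(y)+\lambda\beta\big(u(y)-m_\lambda(u)\big).$$
Each $J_\lambda(\cdot,y)$ is $C^\infty$ on $C(Y)$. Since $m_\lambda(u)\ge\min u$, the penalty vanishes on $\operatorname{argmin}u$, so $\min_yJ_\lambda(u,y)\le V_*(u,v)$.

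At a minimizer $y_\lambda$ of $J_\lambda(u,\cdot)$, the penalty is at most $2\|v\|_\infty$. Since $m_\lambda(u)\to\min u$, every cluster point of $y_\lambda$ minimizes $u$. Hence $\min_yJ_\lambda(u,y)\to V_*(u,v)$ for all continuous $u$ and $v$, on every $Y$.

### 7.4 The cutoffs cannot be omitted

**Example 7.4.** Let $Y=\{-1,1\}^{\mathbb N}$, and let $E$ consist of the functions $u(y)=c_0+\sum_{k\ge1}c_ky_k$, with norm $\sum_{k\ge0}|c_k|<\infty$. This space satisfies Definition 2.1 except for the cutoffs. We have $\rho=2$ off the diagonal, so $(Y,\rho)$ is not separable.

Nevertheless, (c) holds. Take the uniform measure $\nu$ and $\delta_\lambda=\lambda^{-1/2}$. The probability measure $\pi_\lambda$ proportional to $e^{-\lambda u}\nu$ is a product measure. For any $a\in\operatorname{argmin}u$, it gives mass at least $2^{-m}$ to the set $C_m$ of points sharing their first $m$ coordinates with $a$. By Jensen's inequality,
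$$I_\lambda(u,v)\le-\frac1{\sqrt\lambda}\log\int e^{-\sqrt\lambda v}\,d\pi_\lambda\le\max_{C_m}v+\frac{m\log2}{\sqrt\lambda}.$$
Letting $\lambda$ and then $m$ tend to infinity, and minimizing over $a$, we get $\limsup I_\lambda(u,v)\le V_*(u,v)$. By (4.2), the two-scale measures concentrate on $\operatorname{argmin}u$, so $I_\lambda(u,v)\to V_*(u,v)$.
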